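# How Many Trees Does P2P Streaming Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The streaming capacity of a peer-to-peer (P2P) network is attained by splitting the stream over multicast trees, whose number may have to grow with the network. We ask what fraction of the capacity is lost when only $k$ trees, with freely chosen rates, are allowed. For a full mesh without helpers or degree bounds, we prove that the worst-case loss, over all network sizes and uplink capacities, is $4^{-k+o(k)}$. Rates whose proportions are fixed in advance cannot guarantee a loss below $2^{-k}$, and equal rates cannot guarantee one below $1/(k+1)$.**

**Suppose next that each node may have at most $M\ge2$ children per tree, and that the receivers' uplinks are bounded away from $0$ and from $M$ times the streaming capacity. The base 4 is then replaced by the growth constant of plane trees with out-degree at most $M$, which is 3 for $M=2$. Both exponents are attained by trees of logarithmic depth. Allowing helpers, an arbitrary overlay, or unrestricted uplinks under a degree bound each destroys the exponential convergence.**

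## I. Introduction

A source and $n$ receivers each have an upload budget. We choose $k$ spanning trees rooted at the source and give each tree a rate. A node pays a tree's rate once for every child it has in that tree. How close can the total rate come to what unlimited trees would carry?

The rate with unlimited trees is the *P2P streaming capacity* of Sengupta, Liu, Chen, Chiang, Li, and Chou [1]. Their algorithm comes within a fraction $\varepsilon$ of it using $O(\varepsilon^{-2}n\log n)$ trees. Every tree is a substream that must be labeled, buffered, and repaired. They also observe experimentally that higher accuracy brings in many trees of very small rate and inflates the peers' total degrees [1, Sec. VI-C]. This raises the question of how many trees a given accuracy really requires.

We determine this number asymptotically for the full mesh without helpers. With no degree bound, in the worst case over all $n$ and all uplink capacities, it is
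$$(1+o(1))\log_4(1/\varepsilon).$$
Thus each tree buys two bits of accuracy. It buys only one if the proportions of the substreams are chosen before the capacities are known. With a per-tree degree bound $M$ and balanced capacities (Section II), the base becomes
$$\Lambda_M=\min_{z>0}\frac{1+z+\dots+z^M}{z}.\tag{1}$$
This is the exponential growth rate of the number of plane trees with out-degree at most $M$ [2]. The values $\Lambda_2=3$, $\Lambda_3\approx3.61$, $\Lambda_4\approx3.83,\dots$ increase to $\Lambda_\infty=4$.

The constant has an information-theoretic explanation. If little bandwidth is wasted, a peer's degrees in the $k$ trees describe its capacity to high precision. The mean degree in a tree is below one, so each degree carries at most $\log_2\Lambda_M$ bits. Most of our work goes into attaining this limit, since the descriptions of all the peers must fit together into trees with exactly $n$ edges each.

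Earlier constructions reach the full-mesh capacity exactly with a number of trees linear in $n$ [3], [4]; see [5] for degree and depth constraints. SplitStream [6] uses stripes of equal rate, and Kerivin et al. [7] solve the equal-rate packing problem on complete graphs. Mathieu [8] uses dyadic substream rates to reduce overhead at helpers, and the same idea gives our elementary one-bit scheme. The papers [9], [10] limit each peer's connections rather than the number of trees. Our problem is a multicast analogue of $k$-splittable flow [11]. It is also an approximate Carathéodory problem, for which geometric convergence is known at points deep inside a polytope [12]. We know of no earlier determination of the exponent.

Section II defines the model. Section III treats the full mesh without helpers, and Section IV treats other formulations. Section V concludes. The appendices contain the proofs.

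## II. Streaming Model and Loss Definition

We use the model of [1]. The node set $V$ consists of a source $s$, a set $R$ of $n$ receivers, and possibly helpers. An undirected overlay graph specifies which nodes are neighbors. A *tree* is rooted at $s$, uses overlay edges, and contains every receiver. Node $v$ has $m_{v,t}$ children in tree $t$. A *degree bound* $M\in\{2,3,\dots,\infty\}$ requires $m_{v,t}\le M$ for all nodes, including the source.

A multi-tree assigns rates $y_t\ge0$ to trees. It is feasible if the load of every node is within its uplink capacity:
$$U_v=\sum_t m_{v,t}\,y_t\le C(v).$$
The streaming capacity $r^*$ is the largest feasible value of $\sum_t y_t$. Let $r_k$ be the largest value using at most $k$ trees, and define the *loss*
$$\varepsilon_k=1-r_k/r^*.$$
We assume $r^*>0$ and scale so that $r^*=1$.

Some results need a condition on the capacities. Fix $0<\gamma\le1/3$. A network with finite $M$ is *$\gamma$-balanced* if $\gamma\le C(v)\le M-\gamma$ for every receiver. For example, the large networks simulated in [1] have normalized capacities between about $0.12$ and $1.41$, so they are $0.1$-balanced already for $M=2$. A network is *$\gamma$-separated* if every $C(v)$ is either $0$ or at least $\gamma$.

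| Overlay | Helpers | Degree bound | Capacities | Supremum of $\varepsilon_k$ | Theorem |
|---|---|---|---|---|---|
| full mesh | no | none | arbitrary | $4^{-k+o(k)}$ | 2 |
| full mesh | no | $M$ | $\gamma$-balanced | $\Lambda_M^{-k+o(k)}$ | 3 |
| full mesh | no | $M$ | arbitrary | $1$ | 5(a) |
| arbitrary | no | none | $\gamma$-separated | $\Theta(1/k)$ | 5(b) |
| full mesh | yes | none | $\gamma$-separated | $\Theta(1/k)$ | 5(c) |
| arbitrary | yes | none | $\gamma$-separated | $1$ | 5(d) |

Table I. Worst-case loss with $k$ trees over networks of all sizes, for fixed $M$ and $\gamma$.

## III. Full Mesh without Helpers

### A. Problem Formulation

Throughout this section the overlay is a full mesh and there are no helpers. Only the degrees in a tree then matter. Define
$$P=\Big\{z\in\mathbb R^V:\ 0\le z_v\le M,\ \ z_s\ge1,\ \ \sum_v z_v=n\Big\}.$$

**Lemma 1.** *The integer points of $P$ are exactly the degree vectors of trees. If $q$ receivers have degree different from 1, the tree can be chosen with depth at most $\log_2n+2n/q+2$.*

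The polytope $P$ has integer vertices, and this remains true when some coordinates are fixed to integers. The load vector $x$ of an optimal multi-tree lies in $P$, so it is a convex combination of at most $n+1$ vertices. At a vertex, at most one receiver has degree 1. Hence $n+1$ trees of depth at most $\log_2 n+6$ attain the capacity. We seek bounds on the number of trees that do not involve $n$.

### B. Performance Limits

We begin with proportions that are fixed in advance.

**Theorem 1.** *Let $M=\infty$, and prescribe the ratio $y_1:\dots:y_k$ independently of the network. With $y_t\propto2^{-t}$, every network loses at most $2^{-k}+1/n$. With any prescribed ratio, the worst loss over networks with $n$ receivers is at least $2^{-k}-o(1)$ as $n\to\infty$. For equal rates it is at least $1/(k+1)-o(1)$.*

Adapting the rates to the network doubles the exponent, and no further gain is possible.

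**Theorem 2.** *Let $M=\infty$. For every $1<\lambda<4$ there is a constant $c=c(\lambda)$ such that, for every full mesh without helpers and every $k$,*
$$\varepsilon_k\le c\,\lambda^{-k}.$$
*This bound is met by trees of depth at most $\log_2n+c$. Conversely, the supremum of $\varepsilon_k$ over these networks is at least $4^{-k}/e$.*

**Theorem 3.** *Let $2\le M<\infty$ and $0<\gamma\le1/3$. For every $1<\lambda<\Lambda_M$ there is a constant $c=c(\lambda,M,\gamma)$ such that, for every $\gamma$-balanced full mesh without helpers and every $k$,*
$$\varepsilon_k\le c\,\lambda^{-k}.$$
*This bound is met by trees of depth at most $\log_2n+c$. Conversely, the supremum of $\varepsilon_k$ over these networks is at least $\Lambda_M^{-k}/e$.*

Theorem 2 extends to any number of concurrent helper-free sessions. Given a point of the capacity region, apply the theorem to each session with its loads as capacities. Then $k$ trees per session deliver a fraction $1-c\lambda^{-k}$ of every rate.

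### C. Construction

We regard a node's degrees as the digits of its load, with the tree rates as place values.

1) Design a *coded block* of $J$ place values that refines precision by a factor $B$, where $B^{1/J}$ is close to $\Lambda_M$. Every target in a suitable range has a random representation in which all digits have the same mean.

2) Use one block at each scale $1,B^{-1},B^{-2},\dots$. A coded block cannot serve nodes whose loads lie below its scale. At the boundedly many scales where such nodes matter, substitute a *flat block* of equal rates.

3) Divide each node's load among the scales so that every tree has $n$ edges in expectation.

4) Choose one representation per node so that every tree's edge count is off by only $O(\sqrt{k\log k})$.

5) Let a single set of $O(\sqrt{k\log k})$ nodes absorb all these errors by taking fractional degrees. Restoring integrality costs one extra tree per node in this set.

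## IV. Other Formulations

### A. Random Overlays

In deployed systems a peer knows only a short list of neighbors. For a fixed number of degree-bounded trees, random lists of logarithmic length cost nothing.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Fix $k$ and a finite $M$, and for each $n$ fix the capacities of a network without helpers. Let each pair of nodes be neighbors independently with probability at least $KM(\ln n)/n$. With probability tending to 1 as $n\to\infty$, the rate $r_k$ is the same as on the full mesh.*

In particular, for capacities that are balanced on the full mesh, the rate guaranteed by Theorem 3 is also achieved on such an overlay.

### B. Where Exponential Convergence Fails

**Theorem 5.** *For every $k$, the supremum of $\varepsilon_k$ is:*

*(a) equal to 1, over full meshes without helpers, with a fixed finite $M$ and arbitrary capacities;*

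*(b) between $1/(k+1)$ and $4/(\gamma k)$, over $\gamma$-separated networks with arbitrary overlay, no helpers, and $M=\infty$;*

*(c) between $1/(k+2)$ and $4/(\gamma k)$, over $\gamma$-separated full meshes with helpers and $M=\infty$;*

*(d) equal to 1, over $\gamma$-separated networks with arbitrary overlay, helpers, and $M=\infty$.*

The upper bounds in (b) and (c) use equal rates. In those formulations, unequal rates improve the worst case by at most a factor depending on $\gamma$.

## V. Conclusion

On a full mesh without helpers, the number of trees needed for a given accuracy is governed by the entropy of a node's degree. This holds for all capacities when degrees are unbounded, and for balanced capacities when they are bounded. The constants in our construction are large, so Theorems 2 and 3 are asymptotic limits rather than designs for small $k$. We have not determined the $o(k)$ term in the exponent, nor the behavior of the degree-bounded full mesh with helpers under a balance condition.

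## Appendix

### A. Proofs for degree vectors and fixed proportions

*Proof of Lemma 1:* The degree vector of a tree clearly lies in $P$. Conversely, take an integer point of $P$ and set aside the receivers of degree 1. Attach the other receivers below $s$ in breadth-first order, first those of degree at least 2 and then those of degree 0. The number of open child positions starts positive, increases, and then falls by one at each step until it reaches zero at the last receiver. So the process yields a tree.

The levels below the source at least double in size, except possibly the last, so the depth is at most $\log_2n+1$. The leaves outnumber the branching receivers, so there are at least $q/2$ leaves. Insert the receivers of degree 1 evenly into the edges entering the leaves. This adds at most $2n/q+1$ to the depth. ■

*Proof of Theorem 1:* For the upper bound assume $n\ge2$, and set $\beta=1-1/n$ and $y_t=\beta2^{-t}$. Reserve one unit of the optimal load $x_s$ for the source's first child in every tree. The remaining budgets sum to $n-1$, and each tree needs $n-1$ more edges.

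Just before tree $t$ is built, the budgets sum to
$$(n-1)(1-\beta+2y_t)=\beta+2(n-1)y_t\ge2ny_t.$$
Divide the $n+1$ budgets by $y_t$ and round down. The results sum to at least $n-1$, so tree $t$ can be built. The total rate is $\beta(1-2^{-k})\ge1-2^{-k}-1/n$.

For the lower bound, suppose a prescribed ratio guarantees loss at most $\varepsilon<1$ for infinitely many $n$. Let $y_1\ge\dots\ge y_k$ have this ratio and sum to $1-\varepsilon$, and put $g_t=1-\sum_{i\le t}y_i$.

Fix $t$ and $0\le\sigma<y_t$. Give every receiver capacity $\sigma$ and the source capacity $n(1-\sigma)$. For large $n$ we have $C\in P$, and hence $r^*=1$. Every receiver must be a leaf in trees $1,\dots,t$, so the source constraint gives $\sigma\le g_t$. Letting $\sigma\to y_t$ yields $y_t\le g_t$, and therefore $g_{t-1}\le2g_t$. Thus $\varepsilon=g_k\ge2^{-k}$. For equal rates, $y_k\le g_k$ gives $\varepsilon\ge1/(k+1)$. ■

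### B. Converse proof: Theorems 2 and 3

Let $z\le1$ be the minimizer in (1), with $z=1/2$ when $M=\infty$. Then $\pi(i)=z^{i-1}/\Lambda_M$ is a probability distribution on the integers $0\le i\le M$. Stationarity in (1) says that its mean is 1. If a random variable $m$ on the same set has $\mathbb Em\le1$, then
$$H(m)\le-\mathbb E\ln\pi(m)=\ln\Lambda_M+(\mathbb Em-1)\ln(1/z)\le\ln\Lambda_M.\tag{2}$$

For $n\ge3$, give the source capacity 1 and the $i$-th receiver capacity $\frac12+\frac{i-3/2}{n}$. These capacities sum to $n$ and form a point of $P$. Hence $r^*=1$, and for finite $M$ the network is $\frac13$-balanced.

Take $k$ trees of total rate $1-\varepsilon$, and let $v$ be a uniformly random receiver. Each $m_{v,t}$ has mean less than 1. Put $I=\lfloor n(C(v)-U_v)\rfloor\ge0$. The total unused capacity is $n\varepsilon$, so $\mathbb EI\le n\varepsilon$. The geometric distribution maximizes entropy at a given mean, which gives $H(I)\le1+\ln(1+n\varepsilon)$.

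The degrees of $v$ determine $U_v$. Together with $I$, they place $C(v)$ in a half-open interval of length $1/n$, and so they determine $v$. By (2),
$$\ln n\le k\ln\Lambda_M+1+\ln(1+n\varepsilon).$$
Therefore $\varepsilon\ge\Lambda_M^{-k}/e-1/n$. Let $n\to\infty$. ■

### C. Construction of the coded block

Fix a finite digit bound $A\ge2$. Implied constants here may depend on $A$. We first find a linear congruence for which the solutions of every right-hand side surround the all-ones vector $\mathbf 1$.

**Lemma 2.** *For all large $j$ there are a prime $B\ge\Lambda_A^j/j^4$, an integer $j'$ with $j\le j'\le j+O(\log j)$, and $a\in\mathbb Z_B^{j'}$ with the following property. For every $g\in\mathbb Z_B$, the convex hull of*
$$\{m\in\{0,\dots,A\}^{j'}:\ a\cdot m\equiv g\}$$
*contains the cube $[1-\eta,1+\eta]^{j'}$, where $\eta=1/(2j)$.*

*Proof:* Call $g$ *good* for $a$ if the hull contains the cube of the corresponding dimension, and *bad* otherwise.

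*Most residues can be made good.* Let $S$ count the vectors in $\{0,\dots,A\}^{j-1}$ with sum $j-1$. Under the product of the distributions $\pi$ from Appendix B, taken with $M=A$, each such vector has probability $\Lambda_A^{-(j-1)}$. The local central limit theorem gives $S=\Theta(\Lambda_A^j/\sqrt j)$. By Bertrand's postulate, choose a prime $B$ with
$$\frac{S}{2560A^2j^3}\le B\le\frac{S}{1280A^2j^3}.$$
For large $j$ we have $B\ge\Lambda_A^j/j^4>A$.

Choose $a\in\mathbb Z_B^j$ and $g\in\mathbb Z_B$ independently and uniformly. The events $a\cdot m\equiv g$, for $m\in\{0,\dots,A\}^j$, have probability $1/B$ and are pairwise independent.

For each coordinate $i$ and each sign, consider the set $T$ of vectors with $m_i=1\pm1$ whose other coordinates sum to $j-1$. It has size $S$ and, by symmetry, centroid $\bar m=\mathbf1\pm\mathbf e_i$. Let $Z$ count the solutions in $T$, and let $Y$ be the sum of $m-\bar m$ over those solutions. Then
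$$\mathbb EZ=S/B,\qquad \operatorname{Var}Z\le S/B,\qquad \mathbb EY=0,\qquad \mathbb E\|Y\|_2^2\le jA^2S/B.$$
By the Chebyshev and Markov inequalities,
$$\Pr\Big[Z<\frac S{2B}\Big]\le\frac{4B}S,\qquad \Pr\Big[\|Y\|_2>\frac S{4B\sqrt j}\Big]\le\frac{16j^2A^2B}S.$$
Outside these two events, the centroid of the solutions in $T$ is within distance $1/(2\sqrt j)$ of $\bar m$. This holds for all $2j$ sets $T$, except with probability at most $40j^3A^2B/S\le1/32$.

Every unit vector has a coordinate of absolute value at least $1/\sqrt j$. So in every direction, one of the $2j$ solution centroids lies at least $1/(2\sqrt j)$ beyond $\mathbf 1$. Their hull contains the ball of that radius about $\mathbf 1$, and hence the cube. We may therefore fix $a$ so that the fraction $\beta$ of bad residues is at most $1/32$.

*All residues can be made good.* We adapt the squaring argument used for covering codes [13]. The sets
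$$Q_1=\{0,2\}^2,\qquad Q_2=\{(0,1),(1,0),(2,1),(1,2)\}$$
are disjoint, and the hull of each contains $[\frac12,\frac32]^2$. Append to $a$ a uniform pair $b\in\mathbb Z_B^2$. A residue $g$ is good for the extended vector if, for one of the two sets $Q$, all four residues $g-b\cdot q$ with $q\in Q$ were good before.

For uniform $g$ and for $q_1\in Q_1$, $q_2\in Q_2$, the residues $g-b\cdot q_1$ and $g-b\cdot q_2$ are independent and uniform. Hence some $b$ leaves a bad fraction of at most $16\beta^2$. After $i$ repetitions, $16\beta\le2^{-2^i}$. After $O(\log\log B)=O(\log j)$ repetitions, $\beta<1/B$, so no bad residue remains. ■

To *round $q$ unbiasedly* to a discrete set means to output its nearest element below or above $q$, at random, with mean $q$. All random vectors below have finite support.

**Lemma 3.** *Let $1<\lambda'<\Lambda_A$. There are positive integers $w_1,\dots,w_J$ with sum $W$, and an integer $B$ with $\lambda'^J\le B\le W/8$, such that the following holds. For every integer $X\ge W-3B$, writing $\theta=X/W$, there is a random $m\in\mathbb Z_{\ge0}^J$ with*
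$$w\cdot m=X,\qquad \mathbb Em_t=\theta,\qquad |m_t-\theta|\le A\quad\text{for all }t.\tag{3}$$
*If $X\le W+3B$, then also $m_t\le A$ for all $t$. The integer $B$ can be taken arbitrarily large.*

*Proof:* Apply Lemma 2 and represent each $a_t$ in $\{1,\dots,B\}$. Put $b=\lceil\log_2(j'A)\rceil$. The weights are $a_1,\dots,a_{j'}$, together with four copies of each of $B,2B,\dots,2^bB$. Then $J=j+O(\log j)$, so $B\ge\lambda'^J$ for large $j$. Also $W\ge8jB$, so $3B/W<\eta$.

We first choose the digits $m'$ for the weights $a$, with $a\cdot m'\equiv X\pmod B$ and mean $\theta\mathbf1$. If $\theta\le1+\eta$, Lemma 2 supplies them within $\{0,\dots,A\}$. Otherwise, round each coordinate of $(\theta-1)\mathbf1$ unbiasedly to $\mathbb Z$. Then add a vector from Lemma 2, of conditional mean $\mathbf 1$, that corrects the residue. In both cases $|m'_t-\theta|\le A$.

Put $\omega=(\theta\sum_ta_t-a\cdot m')/B$. It has mean zero, and $|\omega|\le j'A\le2^b$. We process $i=b,b-1,\dots,0$ with the following invariant: before step $i$, the unrepresented part of $X$ equals
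$$B\big(4\theta(2^{i+1}-1)+\omega\big),\qquad\text{where }\mathbb E\omega=0\text{ and }|\omega|\le2^{i+1}.$$
At step $i$, round $q=4\theta+\omega/2^i$ unbiasedly to an integer $\hat q$. Split $\hat q$ as evenly as possible, in uniformly random order, among the four weights $2^iB$. Replacing $\omega$ by $2^i(q-\hat q)$ preserves the invariant. The unrepresented part is always a multiple of $B$. So at $i=0$ the number $q$ is an integer, and nothing is left over.

Each new digit has mean $\theta$. Since $|q-4\theta|\le2$ and $\theta\ge1/2$, it is nonnegative and within 2 of $\theta$. If $X\le W+3B$, then $q\le8$, so the digit is at most $2\le A$. ■

We call these weights the *coded block*. The *flat block* consists of $W$ weights equal to 1. Splitting $X$ evenly in random order satisfies (3) for every integer $X\ge0$, with digits at most $A$ when $X\le AW$. In either block, the zero vector represents $X=0$.

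### D. Achievability proof: Theorems 2 and 3

Choose $\lambda<\lambda'<\Lambda_A$, where $A=M$ for Theorem 3 and $A$ is a large enough constant for Theorem 2. Fix a block from Lemma 3. For Theorem 3, also require $B\ge1+2M/\gamma$. Implied constants may now depend on $\lambda$, $M$, and $\gamma$. Define
$$\kappa=B/W\le\tfrac18,\quad \alpha=1-\kappa,\quad \tau_i=B^{-i},\quad \rho_i=\tau_i-\tau_{i+1},\quad u_i=\rho_i/W .$$

Each *level* $i\ge0$ will be declared coded or flat. It has one tree for each weight $w$ of its block, with rate $wu_i$, so its total rate is $\rho_i$. We use the levels $i<L$, whose total rate is $1-\tau_L$. Write $i(t)$ for the level of tree $t$.

A *profile* is a sequence $\mu_0,\mu_1,\ldots\ge0$ of intended mean degrees. It is *admissible* if it is identically zero, or if both of the following hold:

- every term after the first nonzero term is at least $\alpha$;
- the first nonzero term is at least $\alpha$, unless its level is flat.

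**Lemma 4.** *An admissible profile has random integer degrees $m_t\ge0$, for the trees of levels below $L$, such that*
$$\mathbb Em_t=\mu_{i(t)},\qquad |m_t-\mu_{i(t)}|\le A+1,\qquad \Pr[m_t\ne1]\ge\frac1{AW+1},$$
$$\sum_ty_tm_t=\sum_{i<L}\rho_i\mu_i-\omega\ \le\ \sum_{i\ge0}\rho_i\mu_i,$$
*where $\mathbb E\omega=0$ and $|\omega|\le\tau_L/4$. If level 0 is flat, $\mu_0\le A$, and $\mu_i\le1$ for $i\ge1$, then $m_t\le A$ for all $t$.*

*Proof:* Start with $\omega_{-1}=0$. At level $i$, round
$$q_i=W\mu_i+\omega_{i-1}/u_i$$
unbiasedly to an element $X_i$ of $\mathbb Z\setminus\{W\}$. Put $\omega_i=u_i(q_i-X_i)$, and represent $X_i$ in the level's block. Then $\mathbb E\omega_i=0$ and $|\omega_i|\le2u_i$, and so $|q_i-W\mu_i|\le2B$.

The representation always exists. Before the first nonzero term, $X_i=0$ and $\omega_i=0$. At that term $X_i\ge0$. Whenever $\mu_i\ge\alpha$, we have $X_i\ge W-3B$. Under the hypotheses of the last sentence of the lemma, $X_0\le AW$ and $X_i\le W+2B$ for $i\ge1$, so all digits are at most $A$.

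The claims on means and deviations follow from (3), since $\mathbb EX_i=W\mu_i$ and $|X_i/W-\mu_i|\le(2B+2)/W\le1$. Conditionally on $X_i$, with $\theta=X_i/W$, (3) also gives
$$|\theta-1|\le\Pr[m_t\ne1\mid X_i]\,(A+|\theta-1|).$$
Because $X_i\ne W$, we have $|\theta-1|\ge1/W$, and the probability bound follows.

Finally, the identities $u_iX_i=\rho_i\mu_i+\omega_{i-1}-\omega_i$ telescope. Take $\omega=\omega_{L-1}$, so that $|\omega|\le2\kappa\tau_L\le\tau_L/4$. If $\omega\ne0$, the profile has a nonzero term before level $L$. Then $\sum_{i\ge L}\rho_i\mu_i\ge\alpha\tau_L\ge|\omega|$, which gives the load bound. ■

The next two lemmas are standard basic-solution arguments, in the spirit of [14].

**Lemma 5.** *Given finitely many mean-zero random vectors in $[-a,a]^p$, one can choose a point from the support of each so that their sum has sup-norm at most $a\sqrt{2p\ln(4p)}$.*

*Proof:* Treat the probabilities as variables. Impose one normalization equation per vector, and $p$ equations saying that the means sum to zero. In a basic feasible solution, at most $p$ vectors remain nonconstant. Sample those independently. By Hoeffding's inequality, each coordinate of the sum violates the bound with probability at most $1/(2p)$. ■

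**Lemma 6.** *Let $z_1,\dots,z_d\in P$ be integral outside a set $F\subseteq V$, and let $y_1,\dots,y_d\ge0$. There are at most $d+|F|$ trees with total rate $\sum_ty_t$ and load vector $\sum_ty_tz_t$. Each of their degree vectors agrees with some $z_t$ outside $F$.*

*Proof:* Each $z_t$ is a convex combination of integer points of $P$ that agree with it outside $F$. Take the rates of all these points as variables. Impose $d$ equations fixing the total rate for each $t$, and $|F|$ equations fixing the loads on $F$. The loads outside $F$ are then automatically correct. A basic feasible solution has at most $d+|F|$ positive variables. ■

We will make at most $2W$ levels flat, so the first $L$ levels contain at most $d=JL+2W^2$ trees. Put
$$p=2d+1,\qquad \Delta=\big\lceil(A+1)\sqrt{2p\ln(4p)}\,\big\rceil=O(\sqrt{L\log L}).$$
If $n\le d$, Section III-A attains the capacity with $d+1$ trees of the required depth. We may therefore assume $n>d$, and take $L$ large enough that $\Delta/n$ is below any required constant.

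Suppose each node of a set $V'$ has an admissible profile $(\mu_{v,i})_i$. Take its degrees from Lemma 4. Form the vector whose coordinates are the centered degrees, the centered indicators of $m_{v,t}\ne1$, and $\omega_v/\tau_L$. Applying Lemma 5 to these vectors fixes the degrees so that the errors $\delta_t=\sum_{v\in V'}(m_{v,t}-\mu_{v,i(t)})$ satisfy
$$|\delta_t|\le\Delta,\qquad \Big|\sum_ty_t\delta_t\Big|=\Big|\sum_{v\in V'}\omega_v\Big|\le\Delta\tau_L,\tag{4}$$
and, for every $t$,
$$\#\{v\in V':m_{v,t}\ne1\}\ge\frac{|V'|}{AW+1}-\Delta.\tag{5}$$
It remains to choose the profiles and absorb the errors.

*The case $M=\infty$.* Let $x\in P$ be an optimal load vector, and put $N=n+1$. Subtract 1 from $x_s$, so that the loads sum to $n-1$. Let $F$ consist of the $2\Delta$ nodes with the largest remaining loads. These loads total at least $\Delta$. Remove from them amounts $\xi_v\ge0$ with $\sum_{v\in F}\xi_v=\Delta$, and set $\xi_v=0$ outside $F$. Call the resulting nonnegative loads $x'_v$. Their sum is
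$$D=n-1-\Delta\ge(1-\kappa/2)N.$$

A node with $x'_v=0$ gets the zero profile. For any other node, let $i_v$ be the least $i\ge0$ with $x'_v\ge\alpha\tau_i$. Start with $\mu_{v,i}=\alpha$ for $i\ge i_v$ and $\mu_{v,i}=0$ for $i<i_v$. This leaves a surplus $\sigma_v=x'_v-\alpha\tau_{i_v}\ge0$. If $i_v\ge1$, then $\sigma_v<\alpha\rho_{i_v-1}$. For each $i\ge1$, place the surpluses of the nodes with $i_v=i$ as follows.

- If there are at most $N/(2W)$ such nodes, add $\sigma_v/\rho_i<B$ to each $\mu_{v,i}$. This adds at most $\kappa N/2$ to level $i$.
- Otherwise, declare level $i-1$ flat and set $\mu_{v,i-1}=\sigma_v/\rho_{i-1}<\alpha$.

All other levels are coded. At most $2W$ levels are flat. At every level the mean degrees now sum to at most $\alpha N+\kappa N/2\le D$.

Let $h_i\ge0$ be the shortfall from $D$ at level $i$, and let $\sigma=\sum_{v:i_v=0}\sigma_v$ be the load not yet placed. Since $\sum_i\rho_i=1$, we have $\sum_i\rho_ih_i=\sigma$. If $\sigma>0$, add $h_i\sigma_v/\sigma$ to $\mu_{v,i}$ for every $i$ and every node with $i_v=0$. The resulting profiles are admissible, and
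$$\sum_i\rho_i\mu_{v,i}=x'_v,\qquad \sum_v\mu_{v,i}=D .$$

Fix the degrees as in (4) and (5) with $V'=V$, and define
$$z_{v,t}=m_{v,t}+\mathbf 1_{\{v=s\}}+\xi_v(1-\delta_t/\Delta).$$
All three terms are nonnegative, and the sum over $v$ is $(D+\delta_t)+1+(\Delta-\delta_t)=n$. Thus $z_t\in P$, and $z_t$ is integral outside $F$. By Lemma 4 and (4), the load of $v$ is at most
$$x'_v+\mathbf 1_{\{v=s\}}+\xi_v\big((1-\tau_L)+\tau_L\big)=x_v\le C(v).$$

*The case $M<\infty$.* Take an optimal load vector $x$, and put $\bar\mu=(n-x_s)/n$. Since $1\le x_s\le M$ and $n$ is large, $\alpha\le\bar\mu\le1$. Replace the receivers' loads by $\min(C(v),h)$, with $h$ chosen to preserve their sum. Then $h\ge\bar\mu\ge\gamma$, so $\gamma\le x_v\le M-\gamma$ for every receiver.

Make level 0 flat and all other levels coded. Give receiver $v$ the profile
$$\mu_{v,0}=x_v+\frac{x_v-\bar\mu}{B-1},\qquad \mu_{v,i}=\bar\mu\quad(i\ge1).$$
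By the choice of $B$, all terms lie in $[\gamma/2,M-\gamma/2]$. The profile is admissible and meets the last condition of Lemma 4. Moreover, $\sum_i\rho_i\mu_{v,i}=x_v$ and $\sum_{v\in R}\mu_{v,i}=n-x_s$.

Let $F$ consist of $s$ and any $\ell=\lceil2\Delta/\gamma\rceil$ receivers. Fix the degrees as in (4) and (5) with $V'=R\setminus F$, and define
$$z_{v,t}=\begin{cases}m_{v,t},&v\notin F,\\ \mu_{v,i(t)}-\delta_t/\ell,&v\in F\cap R,\\ x_s,&v=s.\end{cases}$$
These coordinates sum to $n$, and $|\delta_t|/\ell\le\gamma/2$, so $z_t\in P$. By (4), a receiver in $F$ has load at most $x_v-\bar\mu\tau_L+\gamma\tau_L/2\le x_v$. The other receivers have load at most $x_v$ by Lemma 4, and the source has load at most $x_s$.

*Conclusion in both cases.* Lemma 6 gives a feasible multi-tree with at most $d+|F|=JL+O(\sqrt{L\log L})$ trees and loss $\tau_L\le\lambda'^{-JL}$. By (5), each tree has at least $n/(AW+1)-O(\Delta)=\Omega(n)$ receivers of degree different from 1. Lemma 1 therefore realizes it with depth $\log_2n+O(1)$.

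For large $k$, take the largest $L$ for which this bound on the number of trees is at most $k$. Then
$$\varepsilon_k\le\lambda'^{-k+O(\sqrt{k\log k})}\le c\lambda^{-k}.$$
Increasing $c$ covers the remaining values of $k$. ■

### E. Proof for random overlays

We use the following result of Frankston, Kahn, Narayanan, and Park [15, Thm. 1.6]. Let $\mathcal H$ be a family of subsets of a finite set $\Omega$, each of size at most $n$. Suppose $\mathcal H$ is *$\nu$-spread*: every $S\subseteq\Omega$ lies in at most a fraction $\nu^{-|S|}$ of its members. Then a uniformly random subset of $\Omega$ of size $K_0\nu^{-1}(\ln n)|\Omega|$ contains a member of $\mathcal H$ with probability tending to 1 as $n\to\infty$. Here $K_0$ is an absolute constant.

*Proof of Theorem 4:* Fix an integer point $m\in P$, and let $\mathcal H$ be the family of edge sets of trees with this degree vector. Their undirected degrees are $d_v=m_v+\mathbf 1_{\{v\ne s\}}$. By Cayley's formula for prescribed degrees, $|\mathcal H|=(n-1)!/\prod_v(d_v-1)!$.

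Let $S$ be a forest with $\sigma<n$ edges and degrees $f_v\le d_v$. Let $D_i$ be the sum of $d_v-f_v$ over its $i$-th component, counting isolated nodes as components. Apply the same formula after contracting the components, and then distribute the edge ends within each component. The number of members containing $S$ is
$$(n-1-\sigma)!\ \frac{\prod_iD_i}{\prod_v(d_v-f_v)!}.$$

On division by $|\mathcal H|$, the factors of isolated nodes cancel. A component with $\sigma_i\ge1$ edges contributes
$$D_i\prod_v\frac{(d_v-1)!}{(d_v-f_v)!}\le(\sigma_i+1)M\cdot M^{\sigma_i-1}\le(2M)^{\sigma_i},$$
where the product runs over its nodes. Since $(n-1)!/(n-1-\sigma)!\ge((n-1)/e)^\sigma$, the fraction of members containing $S$ is at most $(2eM/(n-1))^\sigma$. For $\sigma=n$, deleting one edge from $S$ bounds the fraction by $(4eM/(n-1))^n$. So $\mathcal H$ is $(n-1)/(4eM)$-spread.

For $K$ large enough, the random overlay has at least the required number of edges with probability tending to 1, and it is uniform given its size. It therefore contains a tree with degree vector $m$ with probability tending to 1. A union bound over the $k$ degree vectors that attain $r_k$ on the full mesh completes the proof. ■

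### F. Proofs for the remaining formulations

*Proof of Theorem 5(a):* Let $n=M(q+1)+1$. Give the source and $q$ receivers capacity $M$, and give each of the other $n-q$ receivers capacity $1/(n-q)$. Then $C\in P$, so $r^*=1$. The strong nodes can supply only $n-1$ edges of a tree. Every tree thus uses a weak receiver as a parent, and $r_k\le k/(n-q)$. This tends to 0 as $q\to\infty$. ■

For the upper bounds in (b) and (c), it suffices to find $k$ trees in which nodes of capacity zero have no children and
$$\sum_tm_{v,t}\le kC(v)+4\quad\text{for all }v.\tag{6}$$
Giving each tree the rate $1/(k+4/\gamma)$ is then feasible and loses at most $4/(\gamma k)$.

*Proof of Theorem 5(b):* We use the iterative relaxation method of Király, Lau, and Singh [16]. A usable tree consists of a spanning tree on the nodes of positive capacity, together with one edge from those nodes to each remaining node. Such trees are the bases of a matroid. Take the direct sum of $k$ copies of this matroid. At each node of positive capacity, bound the number of incident elements by $kC(v)+k\mathbf 1_{\{v\ne s\}}$. An optimal multi-tree gives a fractional base obeying these constraints, and each element occurs in at most two of them.

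Move to a vertex of the feasible polytope and freeze its integer coordinates. Suppose $f>0$ coordinates are fractional. The tight matroid rank constraints are spanned by a chain of sets with integer right-hand sides. They therefore give at most $f/2$ independent equations on the fractional coordinates. So at least $f/2$ node constraints remain, and one of them contains at most four fractional elements. Drop that constraint and repeat. The process ends at an integer base satisfying (6).

For the lower bound, take a source of capacity $q$ adjacent to $q$ receivers of capacity $1+1/q$. Each of these is adjacent to one private leaf and to one common leaf. The leaves are receivers of capacity zero. Sharing the common leaf equally gives $r^*=1$. Among $k$ trees of total rate $r$, one has rate at least $r/k$. The parent of the common leaf in that tree has load at least $r+r/k$. Hence $r\le(1+1/q)\,k/(k+1)$. Let $q\to\infty$. ■

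*Proof of Theorem 5(c):* One tree is optimal when $n=1$, so let $n\ge2$. Take an optimal multi-tree with no helper as a leaf. Define a node's *net degree* in a tree as its number of children, reduced by one for the source and for each helper present. The net degrees in every tree sum to $n-1$. Let $x_v$ be the rate-weighted mean net degree of $v$. A helper has at most $n$ children, so $x_v\,n/(n-1)\le C(v)$ for every helper.

Choose integers $0\le b_v\le\lceil kx_v\rceil$ summing to $k(n-1)$. List $b_v$ consecutive copies of each node, and cut the list into $k$ groups of size $n-1$. By Lemma 1, with the helpers present treated as receivers, the multiplicities in each group are the net degrees of a tree. A helper meets at most $b_v/(n-1)+2$ groups. Its total degree is thus at most $b_v\,n/(n-1)+2\le kC(v)+4$. Every other node has total degree at most $kC(v)+1$, and nodes of capacity zero are never listed. This proves (6).

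For the lower bound, take $n$ receivers of capacity zero, and $n$ helpers and a source of capacity 1. Each helper can relay $1/n$ of the stream to all receivers, so $r^*=1$. Take $k$ trees of total rate $r$, and let tree $t$ contain $h_t$ helpers. Each node has at most $1/y_t$ children in it, so $h_t\ge ny_t-1$. Counting the total load gives
$$n+1\ge\sum_ty_t(n+h_t)\ge nr+nr^2/k-r.$$
Writing $r=1-\varepsilon$, we obtain $\varepsilon+2/n\ge(1-2\varepsilon)/k$. Let $n\to\infty$. ■

*Proof of Theorem 5(d):* In the last example, keep only the source–helper and helper–receiver edges. The capacity is still 1. Now every helper in a tree of positive rate is a child of the source, and $h_t\ge ny_t$. The source constraint gives $1\ge\sum_ty_th_t\ge nr^2/k$. Hence $r_k\le\sqrt{k/n}$, which tends to 0. ■
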